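# Antichain Control Variates: Optimal Variance Reduction When No Ordering Is Natural

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-wise control variates (CVs) are built by ordering the random variables of a trajectory and applying the law of total variance. Cheng, Yan and Boots proved that, for one agent, the temporal ordering beats every other ordering. We ask whether the best CV comes from an ordering at all. When several agents have their own states, it generally does not, and every ordering can lose an exponential factor. We find the minimum-variance unbiased single-sample estimator on a Bayes network with known policy and unknown dynamics, under a graphical condition that is also necessary. In the worst case, the best $r$ orderings together remove exactly the fraction $r/w$ of the removable variance, where $w$ is a width read off the graph. Finally, we determine the price of the optimum. For $n$ agents, horizon $h$ and a black-box cost, coming within an $\varepsilon$ fraction of the original variance of it takes $(2h)^{\Theta(\sqrt{n\log(1/\varepsilon)})}$ simulated rollouts. The lower bound holds for all adaptive, nonlinear estimators.

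**Keywords:** Policy Gradient, Control Variate, Bayes Network, Multi-Agent Reinforcement Learning

## 1 Introduction

A policy gradient estimate has two sources of noise: the policy, which the learner knows, and the dynamics, which it does not. Control variates use knowledge of the first to lower variance while remaining unbiased whatever the second turns out to be. Baselines and action-dependent CVs do this one decision at a time, and have been extended to factorized policies, teams of agents and general computation graphs [1, 2, 3].

Cheng, Yan and Boots [4] treat the whole trajectory. They order its variables, expand the variance along that ordering, and cancel the terms that belong to actions. They prove that the temporal ordering, which gives their estimator TrajCV (found independently by Pankov [5]), is the best one. Huang and Jiang [6] refined the estimator and matched the Cramér–Rao bound on tree-structured Markov decision processes (MDPs). Kallus and Uehara [7] derived asymptotic efficiency bounds with and without the Markov property. Kuba et al. [8] expand a team's advantage along an ordering of its agents. Most recently, Zhao, Zhang and Wang [9] found the optimal per-decision CVs along a fixed ordering, noting that the choice of ordering affects the variance.

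All of these results follow a single sequence of variables. In this paper, we ask what is lost by committing to a sequence, and give three answers.

1. We identify all CVs, and the best unbiased single-sample estimator, for a class of Bayes networks that includes networked multi-agent MDPs (Theorem 1).
2. We determine exactly what one ordering, or several, can guarantee (Theorem 2). The ordering theorem of [4] corresponds to width one.
3. We bound the simulation needed to approach the optimum from above and below. The exponents match up to a constant in the number of agents, the horizon and the accuracy simultaneously (Theorem 3).

Several of our tools have earlier sources. Lemma 1 is a version of Hoeffding's decomposition [10]. Its relatives appear in poset block structures [11], lattice conditional independence models [12] and Fourier analysis on binary Bayes networks [13]. For a single history-dependent sequence, the description of all CVs is classical in semiparametric statistics [14]. The polynomial behind Theorem 3 approximates the OR function, whose approximate degree is known [15, 16], and our construction follows the idea in [17]. The coefficient weight of such approximations is studied in [18]. To our knowledge, the three theorems are new.

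## 2 Problem Setup and Background

### 2.1 Partially Known Bayes Networks

Let $X=(X_v)_{v\in V}$ be a Bayes network on a finite directed acyclic graph, with standard Borel state spaces and kernels $P_v(dx_v\mid x_{\mathrm{pa}(v)})$. The nodes are split into a nonempty set $K$ of *known* nodes (actions) and a set $U$ of *unknown* nodes (states). An *environment* replaces the kernels of $U$ by arbitrary kernels with the same parents. The given law $P$ is the learner's model, or simulator. Expectations, variances and norms refer to $P$ unless stated otherwise.

We want to estimate the mean of a bounded measurable function $f$ from one sample $X$. For policy gradients, $f$ is a coordinate of a score times an accumulated cost.

An estimator $\hat f$ may use $X$, the model $P$ and independent randomness. It is *unbiased* if it has the same mean as $f(X)$ in every environment. A *CV* is a bounded function with mean zero in every environment. Thus bias is never allowed, and variance is measured when the model is right, as in the ordering theorem of [4]. Square-integrable $f$ can be handled by the same proofs, if environments are restricted to kernels with bounded density ratios.

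Write $P_vg$ for the result of integrating the argument $x_v$ of $g$ against $P_v$. Write $\mathrm{An}(B)$ for $B$ together with its ancestors. A set $D$ is *ancestral* if $D=\mathrm{An}(D)$. For such $D$, let $E_Df(x)$ be the mean of $f$ when $x_D$ is kept and all other nodes are simulated from $P$. This is a version of $\mathbb E[f\mid X_D]$ defined at every point.

We call $P$ *nondegenerate* if no kernel is a point mass at any value of its parents.

Our main example is the **networked MDP** with $n$ agents, each taking $h$ actions. The parents of the action $A_{i,t}$ are the time-$t$ states of agent $i$ and its neighbors. The parents of $S_{i,t+1}$ are those states and $A_{i,t}$. For $n=1$ this is an ordinary MDP with time-dependent dynamics.

### 2.2 Control Variates from an Ordering

Let $\sigma$ be a topological ordering, and let $\sigma_k$ be the set of nodes before $k$. The CVs of $\sigma$ are the sums $\sum_{k\in K}(g_k-P_kg_k)$, where $g_k$ depends on $x_k$ and $x_{\sigma_k}$. The summands are martingale differences, so subtracting the best such CV leaves

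$$
O_\sigma f=f-\sum_{k\in K}\big(E_{\sigma_k\cup\{k\}}-E_{\sigma_k}\big)f. \tag{1}
$$

One could also allow states to appear out of order, as in [4], requiring only that each known node follow its parents and precede its descendants. This gains nothing. Scan such an ordering and insert before each node its ancestors that are not yet listed. The result is topological, and every known node keeps all its predecessors.

## 3 Why One Ordering Is Not Enough

Consider $n\ge2$ agents with graph $A_i\to S_i$ and binary variables. Each attempts a task ($A_i=1$) with probability $1/2$. An attempt succeeds ($S_i=1$) with probability $p=1-1/n$, and there is no success without an attempt. The team is rewarded if everyone succeeds.

Give the first agent the policy $\pi_\theta(a)\propto e^{\theta(2a-1)}$. At $\theta=0$, the gradient estimate is

$$
f=\prod_iZ_i,\qquad Z_1=(2A_1-1)S_1,\qquad Z_i=S_i\ \ (i>1),
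$$

and its mean is $(p/2)^n$.

Every ordering ends with some $S_j$, and none of its CVs depends on $S_j$. The variance left is therefore at least

$$
\mathbb E\,\mathrm{Var}[f\mid \text{all nodes but }S_j]=(p/2)^n/n .
$$

Relative to the squared mean, this is **at least $2^n/n$**.

Now consider $\prod_i(Z_i-pA_i+p/2)$. It is unbiased, because the agents are independent in every environment. Under $P$, each factor has mean $p/2$ and variance $p(1-p)/2$. Its relative variance is $(1+\frac2{n-1})^n-1$, which is **at most $8$**.

The gap is exponential although the dynamics is nearly deterministic. Each action benefits from being placed after the other agents' outcomes, and no ordering can do this for two agents at once. The product formula relies on independence, so we next develop a construction for coupled agents.

## 4 Antichain Control Variates

### 4.1 A Variance Decomposition without an Ordering

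An *antichain* is a set of nodes, possibly empty, none of which is an ancestor of another. For an antichain $\alpha$, define

$$
\Pi_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\beta|}E_{\mathrm{An}(\alpha)\setminus\beta}.
$$

**Lemma 1.** *For ancestral sets, $E_DE_{D'}=E_{D\cap D'}$. The $\Pi_\alpha$ are mutually orthogonal projections that sum to the identity, and*

$$
E_D\Pi_\alpha=\mathbf 1\{\alpha\subseteq D\}\,\Pi_\alpha. \tag{2}
$$

*These operator identities hold pointwise on bounded functions.*

The proofs of this lemma and of the theorems are in the appendix. By (1) and (2),

$$
O_\sigma=I-\sum_{\alpha:\ \text{the last node of }\alpha\text{ under }\sigma\text{ is known}}\Pi_\alpha . \tag{3}
$$

So the law of total variance charges each antichain to its last node, and an ordering removes the antichain only when that node is an action.

### 4.2 Design of the Optimal Control Variate

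For $k\in K$, let $W_k$ be the set of nodes other than $k$ and its descendants. Define

$$
\Delta_k=E_{W_k\cup\{k\}}-E_{W_k}=\sum_{\alpha\ni k}\Pi_\alpha ,
$$

where the second equality follows from (2). Thus $\Delta_kf$ is the advantage of action $k$ given everything that $k$ cannot affect, the conditioning allowed for baselines in [3].

In every environment, the law of $X_k$ given $X_{W_k}$ is $P_k$. Hence $\Delta_kg$ is a CV for every bounded $g$, and the estimator

$$
f^\star=\prod_{k\in K}(I-\Delta_k)f=\sum_{\alpha\subseteq U}\Pi_\alpha f \tag{4}
$$

is unbiased. It removes every antichain that contains an action.

Say that the graph has **direct influence** if, whenever a known node $k$ is an ancestor of an unknown node $u$, some directed path from $k$ to $u$ has only unknown interior nodes. In words, no action reaches a state solely through later actions. This holds when the known nodes are roots. It also holds in networked MDPs, where an action in the interior of a path can be bypassed.

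**Theorem 1.** *Let $P$ be nondegenerate.*

*(a) Under direct influence, every unbiased estimator satisfies*

$$
\mathrm{Var}[\hat f]=\mathrm{Var}[f^\star]+\mathbb E(\hat f-f^\star)^2 . \tag{5}
$$

*In particular, $f^\star$ is the almost surely unique optimum, and every CV $g$ has $g^\star=0$ almost surely.*

*(b) If direct influence fails, and the state spaces are finite with positive kernels, then some $f$ has an unbiased estimator of variance zero although $\mathrm{Var}[f^\star]>0$.*

### 4.3 How Many Orderings Are Needed

Let $U_k$ be the set of unknown descendants of $k$. Define the **width** $w$ as the largest number of sets $U_k$ that are pairwise incomparable under inclusion.

A networked MDP has $w=n$. Indeed, the sets of one agent are nested, and the sets of simultaneous actions are incomparable.

**Theorem 2.** *Let $P$ be nondegenerate.*

*(a) There are $w$ orderings, depending only on the graph and on $K$, such that $O_{\sigma^1}\cdots O_{\sigma^w}f=f^\star$ for all $f$.*

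*(b) For $1\le r\le w$,*

$$
\min_f\ \max_{\sigma^1,\dots,\sigma^r}\
\frac{\mathrm{Var}[f]-\mathrm{Var}[O_{\sigma^1}\cdots O_{\sigma^r}f]}{\mathrm{Var}[f]-\mathrm{Var}[f^\star]}=\frac rw ,
$$

*where $f$ ranges over functions with positive denominator. The minimum is attained with $f^\star=0$.*

*(c) Minimizing $\mathrm{Var}[O_\sigma f]$ over $\sigma$ is NP-hard, even for one-step agents with binary variables and an explicit quadratic $f$.*

Under direct influence, this gives a dichotomy. If $w=1$, one ordering is optimal for every $f$ among all unbiased single-sample estimators. If $w\ge2$, some $f$ can be estimated without noise, while every ordering leaves at least half its variance.

Telescoping the product in (a) also shows that, under direct influence, every CV is almost surely a sum of CVs of $w$ fixed orderings.

### 4.4 The Simulation Cost of Optimality

For $n$ agents, each factor in Theorem 2(a) can be replaced by $I-\sum_t\Delta_{A_{i,t}}$, which has $2h+1$ terms. Expanding the product gives up to $(2h+1)^n$ conditional expectations. Far fewer rollouts suffice, but polynomially many do not.

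A *procedure* knows $P$, receives $X$, and may evaluate $f$ at $M$ points. It may choose the points adaptively and at random, and its other computation is unlimited. Call it **$\varepsilon$-optimal** if, for every bounded $f$, its output is unbiased and

$$
\mathrm{Var}[\hat f]\le \mathrm{Var}[f^\star]+\varepsilon\,\mathrm{Var}[f].
$$

**Theorem 3.** *Let $h\ge1$ and $e^{-n/8}\le\varepsilon\le10^{-3}$.*

*(a) Suppose $|K|\le nh$ and no antichain has more than $n$ known nodes, as in every networked MDP. Then there is an $\varepsilon$-optimal procedure with*

$$
M\le(2h)^{50\sqrt{n\ln(1/\varepsilon)}}.
$$

*Each evaluation is one rollout that keeps an ancestral part of $X$ and simulates the rest.*

*(b) There is a networked MDP with $n$ agents and horizon $h$ on which every $\varepsilon$-optimal procedure has*

$$
M>(2h)^{\frac18\sqrt{n\ln(1/\varepsilon)}}.
$$

The square root has a simple source. The operator $L=\sum_k\Delta_k$ multiplies $\Pi_\alpha f$ by the number of actions in $\alpha$, and $f^\star$ is the projection of $f$ onto the kernel of $L$. To approximate this projection by a polynomial in $L$, we need only separate $0$ from $1,\dots,n$. Part (b) shows that no other method improves the order of the exponent.

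## 5 Discussion

The temporal ordering is optimal for one agent because the sets of states that its actions influence are nested. Once these sets cross, the optimal CV generally needs several orderings, and its worst-case simulation cost is exponential in the square root of the number of agents.

These results concern one real sample. Estimators that pool a batch can use more structure, as the asymptotic bounds of [7] show. Model error never biases our estimators, but the variance guarantees are stated at the model. The lower bound is a worst case over black-box costs, and costs that are sums of local terms may be much cheaper. We have not optimized the constants in Theorem 3, and its procedure is meant to locate the exponent rather than to be run as written.

## References

[1] C. Wu et al. Variance reduction for policy gradient with action-dependent factorized baselines. ICLR, 2018.

[2] J. Foerster et al. Counterfactual multi-agent policy gradients. AAAI, 2018.

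[3] T. Weber, N. Heess, L. Buesing, and D. Silver. Credit assignment techniques in stochastic computation graphs. arXiv:1901.01761, 2019.

[4] C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263, 2019.

[5] S. Pankov. Reward-estimation variance elimination in sequential decision processes. arXiv:1811.06225, 2018.

[6] J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. ICML, 2020.

[7] N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. ICML, 2020.

[8] J. G. Kuba et al. Settling the variance of multi-agent policy gradients. NeurIPS, 2021.

[9] Z. Zhao, S. Zhang, and K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

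[11] R. A. Bailey, C. E. Praeger, C. A. Rowley, and T. P. Speed. Generalized wreath products of permutation groups. Proc. London Math. Soc., 1983.

[12] S. A. Andersson and M. D. Perlman. Lattice models for conditional independence in a multivariate normal distribution. Ann. Statist., 1993.

[13] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[14] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. JASA, 1994.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

[16] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[17] A. A. Sherstov. Algorithmic polynomials. STOC, 2018.

[18] A. Chattopadhyay, Y. Dahiya, and S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963, 2025.

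[19] T. Verma and J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.

[20] R. P. Dilworth. A decomposition theorem for partially ordered sets. Ann. Math., 1950.

[21] R. M. Karp. Reducibility among combinatorial problems. In Complexity of Computer Computations, 1972.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

The function $E_{D'}f$ depends only on $x_{D'}$, and $D'$ is ancestral. Applying $E_D$ to it therefore amounts to simulating $D'\setminus D$. In total we keep $D\cap D'$, simulate $D'\setminus D$, and then simulate $V\setminus D'$. This is $E_{D\cap D'}f$.

If $\alpha\subseteq D$, then $\mathrm{An}(\alpha)\subseteq D$, so $E_D\Pi_\alpha=\Pi_\alpha$. If $v\in\alpha\setminus D$, then for each $\beta\not\ni v$ the terms of $E_D\Pi_\alpha$ indexed by $\beta$ and $\beta\cup\{v\}$ cancel. This proves (2).

By (2), $\Pi_\alpha^2=\Pi_\alpha$, and $\Pi_\alpha\Pi_{\alpha'}=0$ unless $\alpha'\subseteq\mathrm{An}(\alpha)$. The operators commute, so a nonzero product also requires $\alpha\subseteq\mathrm{An}(\alpha')$, which forces $\alpha=\alpha'$. They are self-adjoint because conditional expectations are.

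Finally, every ancestral $D$ equals $\mathrm{An}(\alpha)$ for some antichain $\alpha$. Then $E_D-\Pi_\alpha$ is a combination of operators $E_{D'}$ with $D'\subsetneq D$. By induction, $I=E_V=\sum_\alpha c_\alpha\Pi_\alpha$ for some constants. Multiplying by $\Pi_\alpha$ gives $c_\alpha\Pi_\alpha=\Pi_\alpha$. ∎

### A.2 Proof of Theorem 1

**Part (a).** A *score at $u$* is a bounded function $s(x_u,x_{\mathrm{pa}(u)})$ with $P_us=0$. It remains a score when multiplied by a bounded function of the parents of $u$. Let $\mathcal S\subseteq L^2(P)$ be the closed span of the products $\prod_{u\in B}s_u$, where $B\subseteq U$ and $s_u$ is a score at $u$. The empty product is $1$.

We may assume that $\hat f$ has finite variance. For small $t_u$, the kernels $(1+t_us_u)P_u$ define an environment, so

$$
\mathbb E\Big[(\hat f-f^\star)\prod_{u\in B}(1+t_us_u)\Big]=0 .
$$

The coefficient of $\prod_u t_u$ shows that $\hat f-f^\star$ is orthogonal to $\mathcal S$. Hence (5) follows once $f^\star\in\mathcal S$. Applying (5) to a CV and the estimator $0$ then gives the last claim.

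It remains to show that $\mathcal S$ contains the range of $\Pi_\alpha$ for every nonempty antichain $\alpha\subseteq U$. Put $D=\mathrm{An}(\alpha)\setminus\alpha$. Products of bounded one-variable functions span a dense subspace of $L^2(X_{\mathrm{An}(\alpha)})$, and

$$
\Pi_\alpha\prod_{v\in\mathrm{An}(\alpha)}\varphi_v=\prod_{u\in\alpha}(\varphi_u-P_u\varphi_u)\prod_{v\in D}\varphi_v .
$$

So it suffices to treat $\theta(x_D)\prod_{u\in\alpha}s_u$ with $\theta$ bounded. All approximations below are in $L^2(P)$, and they survive multiplication by bounded factors.

Let $C\supseteq\alpha$ be the set of unknown nodes joined to $\alpha$ by a directed path of unknown nodes.

*Step 1: unknown ancestors outside $C$.* List $(D\cap U)\setminus C$ topologically as $r_1,\dots,r_m$. Put $D_j=D\setminus\{r_{j+1},\dots,r_m\}$, so that the parents of $r_j$ lie in $D_{j-1}$. A bounded function of $x_{D_j}$ is approximated by sums of terms

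$$
\theta'(x_{D_{j-1}})\varphi(x_{r_j})=\theta'\cdot P_{r_j}\varphi+\theta'\cdot(\varphi-P_{r_j}\varphi).
$$

Each summand is a function of $x_{D_{j-1}}$, possibly times a score at $r_j$. Apply this for $j=m,\dots,1$, and then approximate the remaining function by sums of products. We are reduced to

$$
\prod_{u\in\alpha}s_u\prod_{v\in D_0}\varphi_v(x_v)\prod_{r\in B}s_r,\qquad B\subseteq\{r_1,\dots,r_m\}.
$$

The set $D_0$ consists of $C\setminus\alpha$ and the known ancestors of $\alpha$. By direct influence, each of the latter has a child in $C$, and we absorb its factor into that child's factor. The first two products become $\prod_{v\in C}\phi_v(x_v,x_{\mathrm{pa}(v)})$, where $\phi_v$ is a score for $v\in\alpha$.

*Step 2: turning the other factors into scores.* Process $v\in C\setminus\alpha$ in reverse topological order. At its turn, $v$ has a child $u\in C$ whose factor is already a score.

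Let $\chi(x_v)$ be a bounded measurable injection into $\mathbb R$. By nondegeneracy, its conditional variance $\gamma=P_v(\chi-P_v\chi)^2$ is positive. Approximating $\phi_v$ by $\phi_v\mathbf 1\{\gamma\ge\eta\}$, we may assume that $\phi_v$ vanishes where $\gamma<\eta$, for some $\eta>0$. Then

$$
s'=\frac{(P_v\phi_v)(\chi-P_v\chi)}{\gamma},\qquad s=\phi_v-\chi s'
$$

are both scores at $v$, and $\phi_v=s+\chi s'$. In the second term, absorb $\chi(x_v)$ into the score at $u$. In both terms the factor at $v$ is now a score.

At the end, every term is a product of scores at distinct unknown nodes, and so lies in $\mathcal S$.

**Part (b).** We use a constraint of Verma type [19]. Let $(k,u)$ violate direct influence. Choose a nonzero score $s$ at $u$ and a nonzero $\varphi(x_k)$ with $\sum_{x_k}\varphi(x_k)=0$. Put

$$
f=\frac{\varphi\, s}{\prod_{j\in K}P_j(x_j\mid x_{\mathrm{pa}(j)})}.
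$$

Its mean in an environment $P'$ is $\sum_{x_K}\varphi(x_k)\sum_{x_U}s\prod_{v\in U}P'_v$.

In the inner sum, the unknown nodes with no all-unknown path to $u$ sum out. None of the remaining unknown nodes has $k$ as a parent. So the inner sum does not depend on $x_k$, the mean is zero, and the estimator $0$ is unbiased.

However, $k$ is an ancestor of $u$, so $\varphi s$ lies in the range of $\Pi_{\{u\}}$. Since $\mathbb E[f\varphi s]>0$, we get $\Pi_{\{u\}}f\ne0$ and $\mathrm{Var}[f^\star]>0$. ∎

### A.3 Proof of Theorem 2

By (3), a product of operators $O_\sigma$ removes exactly the antichains removed by at least one factor. No factor removes an antichain contained in $U$.

**Part (a).** Dilworth's theorem [20] says that a finite poset of width $w$ is a union of $w$ chains. Apply it to the distinct sets $U_k$.

For one chain $U^1\supset\dots\supset U^m$, the ancestral sets $D_j=\mathrm{An}(U\setminus U^j)$ increase. Choose an ordering that has all of them as initial segments.

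If $U_k=U^j$, then $k\notin D_j$. The unknown nodes of any antichain $\alpha\ni k$ lie in $U\setminus U_k\subseteq D_j$, so they precede $k$. Hence the last node of $\alpha$ is known. The $w$ orderings therefore remove every antichain that meets $K$.

**Part (b).** A uniformly random set of $r$ of these orderings removes each antichain meeting $K$ with probability at least $r/w$. This proves that the maximum is at least $r/w$ for every $f$.

For the converse, take $k_1,\dots,k_w$ with incomparable sets $U_{k_j}$. Let $\alpha_j$ consist of the elements of $(U\setminus U_{k_j})\cup\{k_j\}$ that have no descendant in this set. It is an antichain whose only known node is $k_j$. An ordering that removes $\alpha_j$ must place $k_j$ after all of $U\setminus U_{k_j}$.

Suppose one ordering removes both $\alpha_i$ and $\alpha_j$, with $i\neq j$. Choose $u\in U_{k_i}\setminus U_{k_j}$ and $u'\in U_{k_j}\setminus U_{k_i}$. The ordering would have $k_i<u<k_j<u'<k_i$, which is impossible.

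By nondegeneracy, the range of $\Pi_{\alpha_j}$ contains a bounded function $f_j$ of norm one. To obtain it, normalize $\prod_{v\in\alpha_j}(\chi_v-P_v\chi_v)$ for bounded injections $\chi_v$. The function $f=\sum_jf_j$ has variance $w$ and $f^\star=0$, and $r$ orderings remove at most $r$ of its components.

**Part (c).** Given a loopless digraph $H$ on $\{1,\dots,n\}$, take the network $A_i\to S_i$ with all variables independent uniform signs. Put $f=\sum_{(i,j)\in H}S_iA_j$.

The term $S_iA_j$ lies in the range of $\Pi_{\{S_i,A_j\}}$. So $\mathrm{Var}[O_\sigma f]$ counts the arcs $(i,j)$ with $S_i$ after $A_j$. This is at least the number of arcs with $S_i$ after $S_j$, with equality when each $A_j$ immediately precedes $S_j$. The minimum is thus the size of a minimum feedback arc set, which is NP-hard to compute [21]. ∎

### A.4 Proof of Theorem 3(a)

Put $\lambda=\ln(1/\varepsilon)$ and $b=\lceil\lambda\rceil$, so that $b\le\min(n,1.15\lambda)$. Let $T_m$ be the Chebyshev polynomial of degree $m$.

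*Step 1: the polynomial.* For $1\le j\le b$, set

$$
m_j=\lceil\sqrt{n/j}\,\rceil,\qquad \gamma_j=\frac nj\Big(1-\cos\frac{\pi}{2m_j}\Big)\le\frac{\pi^2}8<2 .
$$

With $m=\lceil2\sqrt{n/b}\,\rceil$, define

$$
R(y)=\frac1m\sum_{i=0}^{m-1}T_i(1-2y),\qquad Q(y)=R(y)^b\prod_{j=1}^bT_{m_j}(1-\gamma_jy).
$$

Every factor equals $1$ at $0$ and has absolute value at most $1$ on $[0,1]$. The $j$th factor of the product vanishes at $j/n$.

The bound $|\sum_{i<m}\cos i\vartheta|\le1/\sin(\vartheta/2)$ gives $|R(y)|\le1/(m\sqrt y)\le1/2$ on $[b/n,1]$. Therefore

$$
Q(0)=1,\qquad |Q(z/n)|\le2^{-b}\quad(z=1,\dots,n). \tag{6}
$$

The degree $d$ of $Q$ is at most $2\sqrt{nb}+(2\sqrt{nb}+b)\le5.4\sqrt{n\lambda}$.

The norm $\|\sum_r a_ry^r\|_*=\sum_r|a_r|(2h)^r$ is submultiplicative. The Chebyshev recurrence gives $\|T_i(1-\gamma y)\|_*\le(8h+3)^i$ for $0\le\gamma\le2$. Hence

$$
\|Q\|_*\le(8h+3)^d\le(2h)^{4d}.
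$$

*Step 2: the estimator.* Write $Q(y)=1+\sum_{r\ge1}a_ry^r$. Put $B=2|K|/n\le2h$ and $\Lambda=\sum_{r\ge1}|a_r|B^r\le(2h)^{4d}$. One draw is made as follows.

1. Choose $r\ge1$ with probability $|a_r|B^r/\Lambda$.
2. Choose $r$ independent pairs $(\zeta_i,D_i)$ uniformly from the $2|K|$ pairs $(+1,W_k\cup\{k\})$ and $(-1,W_k)$.
3. Simulate $Y$ while keeping $X$ on $\bigcap_iD_i$, and simulate an independent $Y'\sim P$.
4. Return $\Lambda\zeta\,(f(Y)-f(Y'))$, where $\zeta=\mathrm{sgn}(a_r)\prod_i\zeta_i$.

Let $\hat f$ be $f(X)$ plus the average of $J=\lceil4\Lambda^2/\varepsilon\rceil$ draws, independent given $X$.

The mean of the random operator $B\zeta_iE_{D_i}$ is $L/n$, and $\zeta$ has mean zero. Since $\prod_iE_{D_i}=E_{\cap_iD_i}$, at every value of $X$ we have

$$
\mathbb E[\hat f\mid X]=Q(L/n)f(X).
$$

As $Q(0)=1$, this differs from $f$ by $Lg$ for a bounded $g$. Since $Lg$ is a CV, $\hat f$ is unbiased.

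*Step 3: variance and cost.* We have $L\Pi_\alpha=|\alpha\cap K|\,\Pi_\alpha$ with $|\alpha\cap K|\le n$. So (6) gives

$$
\mathrm{Var}[Q(L/n)f]\le\mathrm{Var}[f^\star]+4^{-b}\,\mathrm{Var}[f].
$$

Under $P$, the points $Y$ and $Y'$ are independent with law $P$. Each draw thus has second moment $2\Lambda^2\mathrm{Var}[f]$, and sampling adds variance at most $\frac\varepsilon2\mathrm{Var}[f]$. Since $4^{-b}\le\varepsilon/2$, the procedure is $\varepsilon$-optimal.

Finally, $11/\varepsilon\le 2^{3\lambda}$ and $\lambda\le\sqrt{n\lambda}$, so

$$
M=2J+1\le\frac{11}{\varepsilon}(2h)^{8d}\le(2h)^{50\sqrt{n\lambda}} .\qquad∎
$$

### A.5 Proof of Theorem 3(b)

Take $n$ agents with no neighbors and with fixed start states, which we omit from the graph. Number the nodes of each agent $1,\dots,2h$ in time order, so that odd nodes are actions and even nodes are states. Under $P$, let all variables be independent and uniform on $[0,1]$.

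Theorem 1(a) applies, so an $\varepsilon$-optimal procedure satisfies

$$
\mathbb E(\hat f-f^\star)^2\le\varepsilon\|f\|^2\quad\text{for every bounded }f. \tag{7}
$$

Put $\lambda=\ln(1/\varepsilon)$ and $d=\lfloor\sqrt{n\lambda}/16\rfloor$. We assume $M\le(2h)^{2d+2}$ and contradict (7) with a random $f$. This suffices, because $2d+2\ge\sqrt{n\lambda}/8$.

*Step 1: a dual measure.* Let $\tau(p)=(1-p/4)^n$. We claim that no polynomial $Q$ of degree at most $d$ is within $3\sqrt\varepsilon$ of $\tau$ on $[0,1]$.

Put $p_0=2\lambda/n\le1/4$. Since $\tau\le\sqrt\varepsilon$ on $[p_0,1]$, such a $Q$ has $|Q|\le4\sqrt\varepsilon$ there. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $|T_d|$ outside that interval. Hence

$$
Q(0)\le4\sqrt\varepsilon\Big(\frac{1+\sqrt{p_0}}{1-\sqrt{p_0}}\Big)^d\le4\sqrt\varepsilon\,e^{2.2d\sqrt{p_0}}\le4\varepsilon^{0.3}<0.51 .
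$$

But $Q(0)\ge1-3\sqrt\varepsilon>0.9$, which proves the claim.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,1]$, with $|\mu|([0,1])=1$, such that

$$
\int p^r\,d\mu=0\quad(0\le r\le d),\qquad\int\tau\,d\mu\ge3\sqrt\varepsilon . \tag{8}
$$

*Step 2: random antichains.* A vector $\ell\in\{1,\dots,2h\}^n$ selects one node of each agent, and hence an antichain $\alpha(\ell)$. Let $\kappa(\ell)=1$ if all entries are even, that is, if $\alpha(\ell)\subseteq U$. Otherwise let $\kappa(\ell)=0$.

Define a law $\nu_p$ on such vectors with independent entries:

- with probability $1/2$, set $\ell_i=2h$;
- otherwise choose $t$ uniformly from $\{1,\dots,h\}$, and set $\ell_i=2t-1$ with probability $p/2$ and $\ell_i=2t$ otherwise.

The mean of $\kappa$ under $\nu_p$ is $\tau(p)$.

For $m\in\{0,\dots,2h\}^n$, let $F_m(p)=\nu_p(\ell_i\le m_i\text{ for all }i)$. An even $m_i$ contributes a constant factor in $[0,1]$. An odd $m_i$ contributes the factor $(m_i-1+p)/(4h)$, whose constant term is at most $1/2$.

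If $o$ entries of $m$ are odd, the coefficient of $p^r$ in $F_m$ therefore lies between $0$ and $\binom or2^{-o}(2h)^{-r}$. By (8),

$$
\Big|\int F_m\,d\mu\Big|\le(2h)^{-(d+1)} . \tag{9}
$$

*Step 3: a random function.* Define the probability measure

$$
\nu=\tfrac12\delta_{(2h,\dots,2h)}+\tfrac12\int\nu_p\,d|\mu|(p).
$$

Divide $[0,1]$ into $q$ equal cells. Let $g_\ell(x)$ depend only on the cells of the first $\ell_i$ variables of each agent $i$. Take its values to be independent standard Gaussians, over all $\ell$ and all choices of these cells. Put

$$
f=\sum_\ell\sqrt{\nu(\ell)}\,g_\ell,\qquad f^\sharp=\sum_\ell\sqrt{\nu(\ell)}\,\kappa(\ell)g_\ell .
$$

Each realization of $f$ is bounded. Writing $\mathbb E_g$ for the average over the Gaussians, we have $\mathbb E_g\|f\|^2=1$.

On the space of arrays $g_\ell$, the projection $\Pi_{\alpha(\ell)}$ centers $n$ coordinates, so its rank is the fraction $(1-1/q)^n$ of the dimension. Consequently

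$$
\mathbb E_g\|g_\ell^\star-\kappa(\ell)g_\ell\|^2\le\mathbb E_g\|g_\ell-\Pi_{\alpha(\ell)}g_\ell\|^2\le n/q .
$$

The $g_\ell$ are independent and centered, so $\mathbb E_g\|f^\star-f^\sharp\|^2\le n/q$. Together with (7), this gives

$$
\mathbb E_g\mathbb E(\hat f-f^\sharp)^2\le\big(\sqrt\varepsilon+\sqrt{n/q}\big)^2 . \tag{10}
$$

*Step 4: what the evaluations reveal.* Fix $X=x$ and the procedure's random seed, and reveal the value of $f$ at $y_0=x$ for free. Let $y_1,y_2,\dots$ be the other queried points. We discard any point that lies in the same cells as an earlier one, so at most $M$ remain.

Each query is determined by the earlier answers. By induction on the queries, the posterior of the Gaussians is therefore the same as if the realized points had been fixed in advance. In particular, the posterior variance of $f^\sharp(x)$ is the minimum over real coefficients $c_j$ of

$$
e=\mathbb E_g\Big(f^\sharp(x)-\sum_{j\ge0}c_jf(y_j)\Big)^2
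=\sum_\ell\nu(\ell)\,\mathbb E_g\Big(\kappa(\ell)g_\ell(x)-\sum_{j\ge0}c_jg_\ell(y_j)\Big)^2,
$$

with the $y_j$ treated as constants. We bound $e$ from below in two ways.

First, for $\ell=(2h,\dots,2h)$ the values $g_\ell(y_j)$ are independent. This term gives $e\ge\frac12\sum_{j\ge1}c_j^2$, so

$$
\sum_{j\ge1}|c_j|\le\sqrt{2eM}. \tag{11}
$$

Second, let $m^j_i$ be the length of the longest initial segment of agent $i$ on which $y_j$ and $x$ lie in the same cells. In the $\ell$th term, the coefficient of the Gaussian $g_\ell(x)$ is $\kappa(\ell)-\sum_jc_j\mathbf 1\{\ell\le m^j\}$, where $\le$ is entrywise. The expectation in that term is at least the square of this coefficient. Jensen's inequality now gives

$$
\int\Big|\tau-\sum_{j\ge0}c_jF_{m^j}\Big|\,d|\mu|\le\sqrt{2e}. \tag{12}
$$

The function $F_{m^0}=1$ has integral zero against $\mu$. Combining (8), (9), (11) and (12),

$$
3\sqrt\varepsilon\le\int\tau\,d\mu\le\sqrt{2e}+\sqrt{2eM}\,(2h)^{-(d+1)}\le2\sqrt{2e}.
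$$

Thus $e\ge9\varepsilon/8$ for every choice of points and coefficients. No estimate has mean squared error below the expected posterior variance, so the left side of (10) is at least $9\varepsilon/8$. For large $q$ this contradicts (10). ∎

**Remark.** The hard functions arise as policy gradients of a terminal cost. In the model, let each state record its agent's previous state, the last action and a fresh uniform variable. This leaves the conditional expectations above unchanged. Give the first action of agent 1 a density proportional to $e^{\theta\,\mathrm{sgn}(a-1/2)}$, whose score at $\theta=0$ is $\pm1$. Take as terminal cost the recorded score times $f$ of the recorded history. Under $P$, the likelihood-ratio gradient estimate is then $f$, and each evaluation of the cost reveals one value of $f$.
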